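# The Price of a Simulation-Free Schrödinger Bridge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Schrödinger diffusion models keep the forward process simulation-free by restricting the half-bridge solver to linear drifts. We determine how much transport this restriction costs, and whether the solver overpays. Both answers depend on $\tau$, the *fractional covering number of the nonzero cumulants* of the data. The cheapest diagonal linear diffusion that ends within KL divergence $\varepsilon$ of the prior costs $(\tau/8+o(1))\log(1/\varepsilon)$, and an analogous formula holds for full matrices. The exact half-bridge objective has *no equilibrium* unless the data are Gaussian. Nevertheless, from every initialization, the diagonal solver has prior mismatch $(1+o(1))\,\tau/(4k\log k)$ after $k$ stages. Its drift diverges along optimal fractional covers, and its cost is within a factor $1+o(1)$ of the least cost of any diagonal drift that is equally accurate. The results hold for nondegenerate sub-Gaussian data in any dimension, without a convexity assumption.

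## 1. Introduction

A Schrödinger bridge (SB) carries data exactly to a prior at the least control cost. It is usually computed by iterative proportional fitting (IPF), which alternates two half-bridge problems and must simulate a nonlinear forward process (De Bortoli et al., 2021; Chen et al., 2022). The variational Schrödinger diffusion model (VSDM) of Deng et al. (2024) avoids this simulation by replacing the forward score with a linear *variational score* $A_tx$. The matrix is taken diagonal in their image experiments.

Their analysis starts from an equilibrium $A^\star$ and proves local convergence to it. However, an invertible linear image of non-Gaussian data, with Gaussian noise added, is never Gaussian. A linear diffusion can approach the prior only by forgetting part of the data, and forgetting takes control energy. Moreover, the half-bridge objective sees the reference process only through the initialization, so nothing in it visibly limits that energy. This leads to our question:

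> *What is the least that a linear diffusion must pay to reach the prior, and does the half-bridge solver pay more?*

We make four contributions.

- The linear half-bridge objective has **no equilibrium** for non-Gaussian data, with either full or diagonal matrices (Theorem 1).
- The diagonal solver drives the prior mismatch to zero **globally**, at the **exact rate** $\tau/(4k\log k)$. In doing so it solves a covering linear program defined by the cumulants (Theorem 2).
- We find the **least cost** of accuracy $\varepsilon$, with its leading constant, for diagonal and for full matrices. The diagonal solver attains the diagonal optimum (Theorems 3 and 4).
- Any linear diffusion with mismatch $\varepsilon$ has a **variational gap** of order at least $\log^2(1/\varepsilon)$ on non-Gaussian data (Corollary 1).

## 2. Related Works

**Linear Forward Processes.** Between Gaussian marginals, the optimal control is linear and explicit (Chen et al., 2016), and so are the Sinkhorn iterates (Akyildiz et al., 2024). The latter authors also formulate parametric iterations for non-Gaussian models, and present the Gaussian analysis as a step towards them. Brešar and Mijatović (2025) bound the time that a forward diffusion needs to forget multimodal data. We fix the time and compute the energy.

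**IPF and EM.** The connection between half-bridge iterations and expectation–maximization (EM) is known (Brekelmans and Neklyudov, 2023; Vargas et al., 2024). So is the tendency of inexact IPF to lose its reference process (Shi et al., 2023). Proposition 2 gives an exact formula for this loss, in terms of the reciprocal invariant of Clark (1991).

The closest rate result we know is that of Dwivedi et al. (2020), who fit a symmetric two-component location-scale mixture to a Gaussian. Zhou et al. (2025) and Balanov and Bendory (2026) prove global convergence for finite mixtures with known variance. Here the mixing law is any sub-Gaussian law, the variances are learned, and the missing datum is a whole path. The last feature changes the rate.

**Implicit Bias.** Our recursion turns out to resemble gradient descent on a diagonal linear network with exponential loss, which favors the $\ell_1$ margin (Gunasekar et al., 2018; Chizat and Bach, 2020; Moroshko et al., 2020). In Section B.3 we borrow from Lyu and Li (2020) the idea of following a normalized margin. They also obtain the order $1/(t\log t)$ for the loss of two-homogeneous networks.

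## 3. Preliminaries

### 3.1 Diffusion Models

A time change makes the noise schedule equal to one. For a piecewise continuous matrix path $A$ on $[0,T]$, let $\mathbb P^A$ be the law of
$$dX_t=F_tX_t\,dt+dB_t,\qquad F_t=A_t-\tfrac12I,\qquad X_0\sim\mu. \tag{1}$$
Let $\Phi_t$ solve $\dot\Phi=-\Phi F$ with $\Phi_T=I$, and put $R_t=\int_t^T\Phi_s\Phi_s^\top ds$. Then
$$X_T=\Phi_tX_t+\xi_t,\qquad \xi_t\sim \mathrm N(0,R_t)\ \text{ independent of }X_t. \tag{2}$$
We write $M=\Phi_0$ and $\Sigma=R_0$, and we write $p^A$ for the density of $X_T$. The prior is $\gamma=\mathrm N(0,I)$ unless stated otherwise. The following assumption is in force throughout.

**Assumption A1** (Data). *The covariance of $\mu$ is positive definite, and $\mathbb E\,e^{c|X_0|^2}<\infty$ for some $c>0$.*

### 3.2 Schrödinger Bridge

The bridge $\mathbb P^\star$ minimizes $\mathrm{KL}(\cdot\|\mathbb P^0)$ among path laws with marginals $\mu$ and $\gamma$. Its cost is finite, as one sees by joining independent endpoints with the bridges of $\mathbb P^0$. For a linear diffusion, define the *transport cost* and the *prior mismatch* by
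$$\mathcal C(A)=\mathrm{KL}(\mathbb P^A\|\mathbb P^0)=\frac12\int_0^T\mathbb E|A_tX_t|^2dt,\qquad J(A)=\mathrm{KL}(\gamma\|p^A).$$
The backward sampler with exact scores, started from $\gamma$, has path law
$$\mathbb Q^A=\frac{\gamma}{p^A}(X_T)\,\mathbb P^A .$$
Thus $J(A)=\mathrm{KL}(\mathbb Q^A\|\mathbb P^A)$, which bounds the KL error of the generated samples.

### 3.3 Cumulant Covers

Let $\kappa_\alpha$, for $\alpha\in\mathbb N^d\setminus\{0\}$, be the joint cumulants of $X_0$, and let $1_i$ be the $i$-th unit multi-index. Let $\mathcal K$ be the set of $\alpha$ with $\kappa_\alpha\ne0$, excluding the variances $\alpha=2\cdot1_i$. A *cover* is a vector $w\in[0,\infty)^d$ with $\alpha\cdot w\ge1$ for all $\alpha\in\mathcal K$. Define
$$\tau=\tau(X_0)=\min_{w\text{ a cover}}\ \sum_i w_i,\qquad \tau^\circ=\inf_{O\text{ orthogonal}}\tau\big(O\,\mathrm{Cov}(X_0)^{-1/2}X_0\big). \tag{3}$$
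We have $\tau=0$ exactly for centered Gaussians with diagonal covariance, and $\tau^\circ=0$ exactly for centered Gaussians.

Similar programs occur in algebra. The number $\tau$ is the log canonical threshold of a monomial ideal (Howald, 2001), and $\tau^\circ$ is analogous to the $G$-stable rank of Derksen (2022). We use neither theory.

## 4. The Linear Half-Bridge Solver

### 4.1 The Iteration

We study
$$A^{(k+1)}=\operatorname*{arg\,min}_{A'}\ \mathrm{KL}\big(\mathbb Q^{A^{(k)}}\,\big\|\,\mathbb P^{A'}\big). \tag{4}$$
By Girsanov's theorem and integration by parts, this objective equals the loss (10) of Deng et al., up to sign and an additive constant. In this identification $\zeta=1$, and $\overleftarrow z$ is the backward control of their sampler (17), namely the score minus $A^{(k)}_tx$.

Tuning $\zeta\neq1$, as in their synthetic experiments, or using the full score for $\overleftarrow z$, gives a different objective. Our results on the solver do not cover those variants. We also impose no sign constraint on $F_t$.

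### 4.2 Closed-form Expressions

Put $u=\log(\gamma/p^A)$ and
$$a=\mathbb E_\gamma[\nabla u(y)\,y^\top],\qquad \mathcal I=\mathbb E_\gamma[\nabla u\nabla u^\top],\qquad b=\mathbb E_\gamma[\nabla^2u]+\mathcal I .$$

**Proposition 1** (Mean field). *For any prior $\gamma=\mathrm N(0,S)$ with $S\succ0$, we have $b=aS^{-1}+\mathcal I$ and*
$$\mathrm{KL}(\mathbb Q^A\|\mathbb P^{A+G})=J(A)-\int_0^T\langle G_t,N_t\rangle\,dt+\frac12\int_0^T\mathbb E_{\mathbb Q^A}|G_tX_t|^2dt, \tag{5}$$
*where $N_t=\Phi_t^\top(a-bR_t)\Phi_t^{-\top}$.*

We call $A$ an *equilibrium* if $N\equiv0$. In the diagonal class we require only that the diagonal of $N$ vanish. These are the rest points both of (4) and of gradient steps on its objective.

Now let $A$ be diagonal and $S=I$. Fix a coordinate $i$, and write $f,\Phi,R,M,\Sigma,N,a,b,\mathcal I$ for the $(i,i)$ entries of $F,\Phi,R,\dots$. Set
$$v(t)=\mathbb E_{\mathbb P^A}X_{t,i}^2,\qquad \tilde v(t)=\mathbb E_{\mathbb Q^A}X_{t,i}^2,\qquad \delta=v(T)-1,\qquad e=\mathcal I-a^2 .$$
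The number $e\ge0$ is the squared $L^2(\gamma)$ distance from $\partial_iu$ to the multiples of $y_i$. It measures the part of the required correction that a diagonal linear score cannot represent. A superscript $+$ denotes the next stage.

**Proposition 2** (One stage). *Let $f\in C^1$ and $V=\dot f+f^2$. The diagonal solver satisfies*
$$f^+=f+N/\tilde v,\qquad N=a-bR,\qquad \Phi^2\tilde v=K(R):=1-(1+2a)R+bR^2, \tag{6}$$
$$V^+=V+e/\tilde v^{\,2}, \tag{7}$$
$$\Sigma^+<1,\qquad \delta^+=(M^+/M)^2\big(\delta+a\Sigma(2-\Sigma)-\mathcal I\Sigma^2\big). \tag{8}$$

The function $V$ determines the bridges of the diffusion, which unrestricted IPF preserves. By (7), the linear solver can only increase it. This monotonicity takes the place of convexity in our analysis.

## 5. Convergence of the Solver

**Theorem 1** (No equilibrium). *Let $\gamma=\mathrm N(0,S)$ with $S\succ0$. A matrix path $A$ is an equilibrium if and only if $p^A=\gamma$. The same holds in the diagonal class when $S$ is diagonal. In particular, no equilibrium exists unless $\mu$ is a centered Gaussian.*

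The theorem allows $S$ to depend on $A$. It therefore includes the choice $S=\Sigma$, from which Algorithm 1 of Deng et al. starts its sampler. For the exact half-bridge objective and non-Gaussian data, the point $A^\star$ presupposed by their convergence analysis does not exist. We next describe what happens instead.

**Assumption A2** (Diagonal solver). *We have $\tau>0$. The path $A^{(0)}$ is diagonal and $C^1$, and each stage solves (4) over diagonal paths.*

**Theorem 2** (Global convergence and exact rate). *Under A1 and A2,*
$$J(A^{(k)})=(1+o(1))\,\frac{\tau}{4\,k\log k}.$$
*Moreover, the vectors $w^{(k)}$ with entries*
$$w^{(k)}_i=-\frac{2}{\log k}\int_0^T\big(A_t^{(k)}\big)_{ii}\,dt$$
*converge to the set of optimal covers in (3).*

The leading constant does not depend on the horizon, the initialization, or the sizes of the cumulants. It depends only on which cumulants vanish.

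## 6. Transport Cost and Variational Gap

**Theorem 3** (Cost of the iterates). *Under A1 and A2, $\mathcal C(A^{(k)})=(\tau/8+o(1))\log k$.*

Let $\mathcal C_{\rm diag}(\varepsilon)$ be the infimum of $\mathcal C(A)$ over diagonal paths with $J(A)\le\varepsilon$. Define $\mathcal C_{\rm full}(\varepsilon)$ in the same way over all matrix paths.

**Theorem 4** (Price of linearity). *If $\tau>0$, respectively $\tau^\circ>0$, then as $\varepsilon\to0$,*
$$\mathcal C_{\rm diag}(\varepsilon)\sim\frac\tau8\log\frac1\varepsilon,\qquad \mathcal C_{\rm full}(\varepsilon)\sim\frac{\tau^\circ}8\log\frac1\varepsilon .$$
*Consequently, under A2 the solver is asymptotically optimal in its class:*
$$\frac{\mathcal C(A^{(k)})}{\mathcal C_{\rm diag}\big(J(A^{(k)})\big)}\longrightarrow1 .$$

The two formulas do not refer to any training procedure, so they also limit every tuned variant of VSDM. The same is true of the first statement below.

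**Corollary 1** (Variational gap). *Suppose that $\tau^\circ>0$, or that $\tau>0$ and $A$ is diagonal. There is $c>0$ such that, for small $\varepsilon$,*
$$J(A)\le\varepsilon\quad\Longrightarrow\quad\mathrm{KL}(\mathbb P^\star\|\mathbb P^A)\ge c\log^2(1/\varepsilon).$$
*Under A2, the gap of $A^{(k)}$ therefore grows at least as fast as $\log^2k$.*

| | SB | Best diagonal drift | Diagonal solver, stage $k$ |
|---|---|---|---|
| Simulation-free forward process | no | yes | yes |
| Prior mismatch | $0$ | $\varepsilon$ | $\sim\tau/(4k\log k)$ |
| Transport cost | finite | $\sim\frac\tau8\log\frac1\varepsilon$ | $\sim\frac\tau8\log k$ |

## 7. Examples

**One Dimension.** If $n$ is the least order other than $2$ of a nonzero cumulant, then $\tau=1/n$. For data uniform on $\{\pm1\}$, the mismatch is asymptotic to $1/(16k\log k)$, and $M=k^{-1/8+o(1)}$. The terminal laws here form the mixture family of Dwivedi et al. (2020). Their population EM, which has no hidden path, shrinks the location at the faster rate $k^{-1/6}$.

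**Correlated Gaussians.** For centered Gaussian data, $\tau$ is the fractional vertex cover number of the graph of nonzero covariances. On a star with at least two leaves, the only optimal cover puts all its weight on the hub. To leading order, the solver therefore spends all its energy on that one coordinate.

**Preprocessing.** Centering and decorrelating the data lower the price:

- If every coordinate has nonzero mean, then $\tau=d$.
- If the data are centered, $d\ge2$, and all pairs are correlated, then $\tau=d/2$.
- If the data are centered and uncorrelated and every coordinate is skewed, then $\tau=d/3$.

Stretching a coordinate axis leaves $\tau$ unchanged.

## 8. Conclusions and Future Works

For non-Gaussian data, a linear forward process pays a logarithmic price for accuracy, with a constant determined by the cumulants. The diagonal half-bridge solver never comes to rest, and it moves arbitrarily far from the Schrödinger bridge. Yet it pays the least possible price to leading order.

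Our results are asymptotic in fixed dimension, and those on the solver assume exact scores and expectations. We have not determined whether the full-matrix solver attains $\tau^\circ$, or the rate when each stage takes a single gradient step.

## References

- Akyildiz, Del Moral, Míguez (2024). Gaussian entropic optimal transport: Schrödinger bridges and the Sinkhorn algorithm. arXiv:2412.18432.
- Balanov, Bendory (2026). Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252.
- Brekelmans, Neklyudov (2023). On Schrödinger bridge matching and expectation maximization. NeurIPS workshop.
- Brešar, Mijatović (2025). Non-asymptotic bounds for forward processes in denoising diffusions: Ornstein–Uhlenbeck is hard to beat. *Ann. Appl. Probab.* 35.
- Chen, Georgiou, Pavon (2016). Optimal steering of a linear stochastic system to a final probability distribution. *IEEE Trans. Automat. Control* 61.
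- Chen, Liu, Theodorou (2022). Likelihood training of Schrödinger bridge using forward-backward SDEs theory. ICLR.
- Chizat, Bach (2020). Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. COLT.
- Clark (1991). A local characterization of reciprocal diffusions. In *Applied Stochastic Analysis*.
- De Bortoli, Thornton, Heng, Doucet (2021). Diffusion Schrödinger bridge with applications to score-based generative modeling. NeurIPS.
- Deng, Luo, Tan, Biloš, Chen, Nevmyvaka, Chen (2024). Variational Schrödinger diffusion models. ICML; arXiv:2405.04795.
- Derksen (2022). The G-stable rank for tensors and the cap set problem. *Algebra Number Theory* 16.
- Dwivedi, Ho, Khamaru, Wainwright, Jordan, Yu (2020). Sharp analysis of expectation-maximization for weakly identifiable models. AISTATS.
- Gunasekar, Lee, Soudry, Srebro (2018). Implicit bias of gradient descent on linear convolutional networks. NeurIPS.
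- Howald (2001). Multiplier ideals of monomial ideals. *Trans. Amer. Math. Soc.* 353.
- Lyu, Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. ICLR.
- Moroshko, Gunasekar, Woodworth, Lee, Srebro, Soudry (2020). Implicit bias in deep linear classification: initialization scale vs training accuracy. arXiv:2007.06738.
- Nelson (1973). The free Markoff field. *J. Funct. Anal.* 12.
- Shi, De Bortoli, Campbell, Doucet (2023). Diffusion Schrödinger bridge matching. NeurIPS.
- Vargas, Padhy, Blessing, Nüsken (2024). Transport meets variational inference: controlled Monte Carlo diffusions. ICLR.
- Zhou, Xu, Fazel, Du (2025). Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584.

---

# Supplementary Material

Section A proves the closed-form expressions and Theorem 1. Section B proves Theorem 2. Section C treats the transport cost and the variational gap.

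**Notations.** The constants $c,C,\nu>0$ may change from line to line. They may depend on $\mu$, $T$ and $A^{(0)}$, but not on $k$ or $t$. We write $\Delta z=z^+-z$, and $\|\cdot\|_q$ for the norm of $L^q(\gamma)$. Inequalities between vectors are coordinatewise.

## A. Closed-form Expressions and Equilibria

We first record a standard growth bound.

**Lemma 1.** *Let $p$ be the density of $MX_0+\xi$, with $\xi\sim\mathrm N(0,\Sigma)$ independent of $X_0$. Uniformly on compact sets of pairs $(M,\Sigma)$ with $\Sigma\succ0$, where $M$ may be singular,*
$$|\log p(y)|+|\nabla\log p(y)|^2+|\nabla^2\log p(y)|\le C(1+|y|^2).$$

*Proof.* The density is bounded, and Jensen's inequality bounds $\log p$ from below. We also have
$$\nabla\log p=-\Sigma^{-1}\mathbb E[\xi|y],\qquad \nabla^2\log p=-\Sigma^{-1}+\Sigma^{-1}\mathrm{Cov}(\xi|y)\Sigma^{-1}.$$
The posterior of $X_0$ reweights $\mu$ by a decreasing function of $|\Sigma^{-1/2}(y-MX_0)|^2$. Hence the posterior mean of this quantity is at most its mean under $\mu$, which is at most $C(1+|y|^2)$. ∎

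The lemma justifies the integrations by parts below. By dominated convergence, it also shows that $J,a,b,\mathcal I$ are continuous in $(M,\Sigma)$.

**Proof of Proposition 1.** Gaussian integration by parts gives $a=\mathbb E_\gamma[\nabla^2u]S$, which is the first claim.

Let $\psi=e^u$ and $\psi_t(x)=\mathbb E\,\psi(\Phi_tx+\xi_t)$. The law $\mathbb Q^A$ is a Doob transform of $\mathbb P^A$, with drift $F_tx+\nabla\log\psi_t(x)$. The extra drift has energy at most $J(A)$, and $\mathbb Q^A$ has finite second moments by the posterior bound above. Taking the $\mathbb Q^A$-expectation of Girsanov's formula for $\log(d\mathbb P^{A+G}/d\mathbb P^A)$ gives (5) with
$$N_t=\mathbb E_{\mathbb P^A}[\nabla\psi_t(X_t)X_t^\top]=\Phi_t^\top\,\mathbb E_{\mathbb P^A}\big[\nabla\psi(X_T)(X_T-\xi_t)^\top\big]\Phi_t^{-\top}.$$
Finally, $\mathbb E_{\mathbb P^A}[\nabla\psi\,X_T^\top]=a$, and integration by parts in $\xi_t$ gives $\mathbb E_{\mathbb P^A}[\nabla\psi\,\xi_t^\top]=\mathbb E_{\mathbb P^A}[\nabla^2\psi]R_t=bR_t$. ∎

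**Proof of Theorem 1.** If $p^A=\gamma$, then $u=0$ and $N\equiv0$.

Conversely, $N_T=0$ gives $a=0$, and then $N_0=0$ gives $b=0$. Hence $\mathcal I=0$, so $u$ is constant and $p^A=\gamma$. In the diagonal class the same argument gives $a_{ii}=b_{ii}=\mathcal I_{ii}=0$ for every $i$, which suffices.

If $p^A=\gamma$, then $MX_0$ has characteristic function $\exp(-\frac12y^\top(S-\Sigma)y)$. Since $M$ is invertible, $\mu$ is a centered Gaussian. ∎

**Proof of Proposition 2.** Minimizing (5) pointwise gives $f^+-f=N/\tilde v$. Here $\tilde v>0$, because $\mathbb Q^A$ and $\mathbb P^A$ are equivalent. Two integrations by parts in $\xi_t$ give
$$\Phi^2\tilde v=\mathbb E_{\mathbb P^A}\big[\psi\,(X_{T,i}-\xi_{t,i})^2\big]=\mathbb E_{p^A}\big[(y_i-R\partial_i)^2\psi\big]=1-R-2aR+bR^2 .$$
This proves (6), and shows that $f^+\in C^1$.

Since $\dot\Phi=-f\Phi$, $\dot R=-\Phi^2$ and $K'=-1-2N$, we have
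$$\dot N=b\Phi^2,\qquad \dot{\tilde v}=2f\tilde v+2N+1=2f^+\tilde v+1.$$
Therefore
$$V^+-V=\frac{d}{dt}\frac N{\tilde v}+\frac{2fN}{\tilde v}+\frac{N^2}{\tilde v^2}=\frac{bK-N-N^2}{\tilde v^2}=\frac{b-a-a^2}{\tilde v^2},$$
which is (7).

Integrating the equation for $\tilde v$ gives $1=\tilde v(T)=(M^+)^2\tilde v(0)+\Sigma^+$. Hence $\Sigma^+<1$ and $\delta^+=(M^+)^2(v(0)-\tilde v(0))$. Substituting $M^2v(0)=1+\delta-\Sigma$ and $M^2\tilde v(0)=K(\Sigma)$ gives (8). ∎

## B. Convergence of the Solver

The proof of Theorem 2 has three parts.

- **Part I** uses the monotonicity of $V$ to obtain compactness and $J\to0$.
- **Part II** reduces one stage to a recursion for a vector $x\in(0,\infty)^d$.
- **Part III** solves that recursion asymptotically.

### B.1 Part I: Global Convergence

Fix a coordinate. Define its *clock* $\vartheta(t)=\int_0^tds/v(s)$, and put $\theta=\vartheta(T)$. The function $\Phi^2v=v(T)-R$ has logarithmic derivative $1/v$, so
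$$R_t=v(T)\big(1-e^{\vartheta(t)-\theta}\big),\qquad M^2v(0)=v(T)e^{-\theta}. \tag{9}$$
Since $\dot v=2fv+1$, the function $\sigma=\sqrt v$ satisfies the Ermakov equation
$$\ddot\sigma/\sigma=V-1/(4v^2). \tag{10}$$
Direct differentiation then shows that, for $\omega>0$,
$$\chi_\omega=\frac2\omega\,\sigma(0)\,\sigma\sinh\frac{\omega\vartheta}2\quad\text{solves}\quad \ddot\chi=\Big(V+\frac{\omega^2-1}{4v^2}\Big)\chi,\quad \chi(0)=0,\ \ \dot\chi(0)=1. \tag{11}$$

We use Sturm comparison in the following form. Of two solutions with these initial data that are positive on $(0,T]$, the one with the larger coefficient is larger. This holds because their Wronskian is monotone.

By (9), $\chi_1(T)=\Sigma/M$. Define $x>0$ by
$$\sinh\frac x2=\frac{\chi_1(T)}{2\sigma(0)}=\sqrt{1+\delta}\,\sinh\frac\theta2 . \tag{12}$$
Then $|x-\theta|\le|\log(1+\delta)|$. By (7) and comparison, $\Sigma/M$ and $x$ are nondecreasing in $k$.

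**Lemma 2.** *We have $\Sigma_i\ge c$ at every stage, and $J\to0$ and $\delta_i\to0$. The vectors $x$ and $\theta$ converge to a common limit $\theta^\infty\in(0,\infty]^d$.*

*Proof.* Data processing gives $J^+\le\mathrm{KL}(\mathbb Q^A\|\mathbb P^{A^+})$. By (5), (6) and the substitution $R=R_t$,
$$J-J^+\ge\frac12\sum_i\int_0^{\Sigma_i}\frac{(a_i-b_iR)^2}{K_i(R)}\,dR. \tag{13}$$
In particular $J$ is bounded.

For $k\ge1$ we have $\Sigma_i<1$ and $M_i\le C\Sigma_i$, so $v_i(T)\le C\Sigma_i$. If $\Sigma_i\to0$ along a subsequence, then $p^A(|y_i|>1)\to0$, which forces $J\to\infty$. Hence $(M,\Sigma)$ stays in a compact set on which $\Sigma\succ0$.

On that set $K_i\le C$, so the right side of (13) is at least $c\sum_i(a_i^2+b_i^2)$. It follows that $\mathcal I_i=b_i-a_i\to0$. Every limit point of $(M,\Sigma)$ therefore has $p=\gamma$, which gives $J\to0$ and $\delta_i\to0$. The last claim follows from (12) and the monotonicity of $x$. ∎

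### B.2 Part II: Expansion of One Stage

Let $U_i=X_{0,i}/\sqrt{v_i(0)}$. Let $h_\alpha$ be the orthonormal Hermite polynomials, and put
$$c_\alpha=\mathbb Eh_\alpha(U),\qquad \mathcal S=\{\alpha\ne0:c_\alpha\ne0\}.$$
Note that $c_{2\cdot1_i}=0$. By Dickson's lemma, the set $\mathcal S_0$ of coordinatewise minimal elements of $\mathcal S$ is finite.

The sets $\mathcal K$, $\mathcal S$ and $\mathcal S_0$ have the same covers. To see this, let
$$\mathcal G(y)=\mathbb Ee^{y\cdot U-|y|^2/2}=\sum_\alpha c_\alpha y^\alpha/\sqrt{\alpha!}.$$
Each of $\mathcal G-1$ and $\log\mathcal G$ is a power series in the other without constant term. So every exponent occurring in one dominates an exponent occurring in the other. The exponents of $\log\mathcal G$ are those in $\mathcal K$, together with $2\cdot1_i$ when $\mathbb EU_i\ne0$. In that case $1_i\in\mathcal K$, so the extra exponent adds no constraint.

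For $z\in(0,\infty]^d$ and an independent $Z\sim\gamma$, let $r_z$ be the density, relative to $\gamma$, of the vector with entries $e^{-z_i/2}U_i+\sqrt{1-e^{-z_i}}Z_i$. By (9), the vector $(X_{T,i}/\sqrt{v_i(T)})_i$ has law $r_\theta\gamma$. Define
$$H(z)=\tfrac12\|r_z-1\|_2^2=\tfrac12\sum_{\alpha\in\mathcal S}c_\alpha^2e^{-\alpha\cdot z},\qquad \phi=-\log H,\qquad g=\nabla\phi .$$
Let $\pi$ be the probability on $\mathcal S$ with weights $\pi_\alpha=c_\alpha^2e^{-\alpha\cdot z}/(2H(z))$. Then $g=\mathbb E_\pi\alpha$ and $\nabla^2\phi=-\mathrm{Cov}_\pi(\alpha)$, so $\phi$ is concave and nondecreasing.

**Lemma 3.** *There is a convex set $\Omega$, containing $x$ and $\theta$ for all large $k$, on which $H$ is finite and*
$$\phi(z)=\min_{\beta\in\mathcal S_0}\beta\cdot z+O(1),\qquad \mathbb E_\pi e^{c|\alpha|}\le C,\qquad g(z)\cdot z=\phi(z)+O(1). \tag{14}$$
*In particular, the first three derivatives of $\phi$ are bounded on $\Omega$. Moreover, $H(x)\to0$.*

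*Proof.* Lemma 2 gives $r_{\theta^\infty}=1$. Hence $\beta\cdot\theta^\infty=\infty$ for all $\beta\in\mathcal S$. By characteristic functions, the variables $U_i$ with $\theta_i^\infty<\infty$ are jointly standard Gaussian.

Minkowski's inequality and a Gaussian integral give
$$\|r_z\|_2\le C_z\,\mathbb E\exp\sum_i\frac{U_i^2}{2(1+e^{z_i})}.$$
Separate the Gaussian coordinates from the others by Cauchy–Schwarz. By A1, the bound is finite if $z_i>0$ on the Gaussian coordinates and $z_i$ is large on the others. So $H(\bar z)<\infty$ for some $\bar z$ with $0<\bar z_i<\theta_i^\infty$. Take $\Omega=\{z:(1-s)z\ge\bar z\}$ with $s>0$ small.

Each $\alpha\in\mathcal S$ dominates some $\beta\in\mathcal S_0$, and then $\alpha\cdot z\ge\alpha\cdot\bar z+\beta\cdot(z-\bar z)$ for $z\ge\bar z$. Summing over $\alpha$ bounds $H$ from above, and a single term bounds it from below. This proves the first estimate for all $z\ge\bar z$, and also $H(x)\to0$.

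The second estimate follows from the first, since $\mathbb E_\pi e^{c|\alpha|}=H(z-(c,\dots,c))/H(z)$.

For the third, $g\cdot z\ge\min_\beta\beta\cdot z$, while concavity gives $s\,g\cdot z\le\phi(z)-\phi((1-s)z)=s\phi(z)+O(1)$. ∎

From now on $k$ is large, the quantities $H,\phi,g,\pi$ are evaluated at $x$, and $\mathcal E=H+|\delta|^2$. By (12) and Lemma 3, evaluating at $\theta$ instead changes $\phi$ and $g$ by $O(|\delta|)$.

**Lemma 4.** *We have*
$$a_i=-\delta_i+O(\mathcal E),\qquad e_i=2H\big(g_i+O(\mathcal E^\nu)\big),\qquad J=(1+o(1))H+O\big(|\delta|^2+|\delta|\sqrt H\big).$$

*Proof.* Write $r=r_\theta$. Gaussian hypercontractivity (Nelson, 1973) states that, for $q\ge2$,
$$\Big\|\sum_\alpha d_\alpha h_\alpha\Big\|_q^2\le\sum_\alpha(q-1)^{|\alpha|}d_\alpha^2 .$$
Since $\partial_ih_\alpha=\sqrt{\alpha_i}\,h_{\alpha-1_i}$, the exponential moment in (14) provides $q\in(2,3]$ with
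$$\|r-1\|_q+\|\nabla r\|_q\le C\sqrt H .$$
Fix $q'\in(2,q)$. By Lemma 1, every moment of $\log r$ and of $\nabla\log r$ is bounded. Apply Hölder's inequality to
$$\nabla\log r=\nabla r-(r-1)\nabla\log r,\qquad |\log r|\le2|r-1|(1+|\log r|).$$
This gives $\|\nabla\log r\|_{q'}+\|\log r\|_{q'}\le C\sqrt H$.

By interpolation, each higher norm of $\nabla\log r$ is bounded by a positive power of $H$. Hence $\|\nabla\log r-\nabla r\|_2\le CH^{1/2+\nu}$. We also have
$$\|\partial_ir\|_2^2=2H(\theta)g_i(\theta),\qquad \mathbb E_\gamma[y_i\partial_ir]=\mathbb E_\gamma[(y_i^2-1)r]=0,$$
and the pointwise bound
$$\big|r-1-\log r-\tfrac12(r-1)^2\big|\le C|r-1|^{q'}(1+|\log r|).$$
Together these yield
$$\|\partial_i\log r\|_2^2=2H(g_i+O(\mathcal E^\nu)),\quad \mathbb E_\gamma[y_i\partial_i\log r]=O(H),\quad -\mathbb E_\gamma\log r=(1+o(1))H. \tag{15}$$

Now put $\hat y_i=y_i/\sqrt{1+\delta_i}$ and $\gamma_\delta=\mathrm N(0,I+\mathrm{diag}\,\delta)$. Then $p^A(y)=\gamma_\delta(y)\,r(\hat y)$, so
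$$\partial_iu=-\frac{\delta_i}{1+\delta_i}\,y_i-\ell_i(y),\qquad \ell_i(y)=\frac{(\partial_i\log r)(\hat y)}{\sqrt{1+\delta_i}} .$$
When $y\sim\gamma$, the density of $\hat y$ relative to $\gamma$ is $1+O(|\delta|)$ in every fixed $L^n(\gamma)$ with $n<\infty$. By Hölder's inequality and (15),
$$\mathbb E_\gamma[y_i\ell_i]=O(H+|\delta|\sqrt H),\qquad \|\ell_i\|_2^2=2H(g_i+O(\mathcal E^\nu)).$$
The first estimate gives the claim for $a_i$. The claim for $e_i$ follows from $e_i=\|\ell_i\|_2^2-(\mathbb E_\gamma[y_i\ell_i])^2$. The same change of measure in $J=\mathrm{KL}(\gamma\|\gamma_\delta)-\mathbb E_\gamma\log r(\hat y)$ gives the claim for $J$. ∎

Let $W(z)=z-2\tanh(z/2)$. On $[c,\infty)$ we have $W(z)\asymp z$ and $|W(z)-z|\le2$, and $W'$ and $W''$ are bounded.

**Lemma 5.** *We have $\tilde v_i/v_i=1+O(\sqrt{\mathcal E})$ uniformly on $[0,T]$, and*
$$\Delta x_i=4H\,W(x_i)\big(g_i+O(\mathcal E^\nu)\big). \tag{16}$$

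*Proof.* Under $\mathbb P^A$, the variable $Y=X_{t,i}/\sqrt{v_i(t)}$ has the form $\varrho U_i+\sqrt{1-\varrho^2}Z_i$. By A1, $\log\mathbb Ee^{s(Y^2-1)}\le Cs^2$ for $|s|\le c$. The entropy inequality then gives
$$s(\tilde v_i/v_i-1)\le J+Cs^2.$$
Take $s=\pm\sqrt{\mathcal E}$. Since $J=O(\mathcal E)$, the first claim follows.

Drop the index $i$. By (7), $V^+-V$ lies between $e(1\pm C\sqrt{\mathcal E})/v^2$. Comparison with (11) and the intermediate value theorem give
$$\frac{\sinh(x^+/2)}{\sinh(x/2)}=\frac{\sinh(\omega\theta/2)}{\omega\sinh(\theta/2)}\qquad\text{for some }\ \omega=1+2e\big(1+O(\sqrt{\mathcal E})\big).$$

Let $\Xi(z)=\frac z2\coth\frac z2-1$. On $[c,\infty)$ it is Lipschitz and comparable to $z$. So the logarithm of the right side is
$$\int_1^\omega\Xi(s\theta)\,\frac{ds}s=2e\,\Xi(x)\big(1+O(\sqrt{\mathcal E})\big).$$
The logarithm of the left side is $\frac12\coth(x'/2)\,\Delta x$ for some $x'\in[x,x^+]$. Hence $\Delta x\le Cex$, and
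$$1\le\frac{\tanh(x'/2)}{\tanh(x/2)}\le \frac{x'}x\le1+Ce.$$
Therefore $\Delta x=2eW(x)(1+O(\sqrt{\mathcal E}))$. Lemma 4 now gives (16). ∎

### B.3 Part III: Proof of Theorem 2

Put $L=\sum_ix_i$ and $m=\phi/L$. The vector $x/\min_{\beta\in\mathcal S_0}\beta\cdot x$ is a cover, so (14) gives
$$\phi\le L/\tau+C. \tag{17}$$
In particular $L\to\infty$.

**Step 1: the variance error is negligible.** By (16), $0\le\Delta x\le CHx$. Concavity gives $0\le\Delta\phi\le g\cdot\Delta x\le CH\phi\to0$, so $H^+/H\to1$.

By (9) and (12), $\Sigma_i$ converges to a positive limit. Hence $M_i^+/M_i\le\Sigma_i^+/\Sigma_i\to1$. By Lemma 4, the bracket in (8) equals $(1-\Sigma_i)^2\delta_i+O(\mathcal E)$. Thus $|\delta^+|\le(1-c)|\delta|+CH$, and so $|\delta|/H$ is bounded. We conclude that
$$\delta_i,\ a_i,\ b_i=O(H),\qquad J\sim H\sim\mathcal E. \tag{18}$$

**Step 2: $L\asymp\phi$.** Let $\beta\in\mathcal S_0$ minimize $\beta\cdot x$. By (14), $\pi_\beta\ge c$, so $g_i\ge c$ whenever $\beta_i\ge1$. By (16), $\beta\cdot\Delta x\asymp H\phi$, which tends to zero. Therefore
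$$\Delta\phi=-\log\mathbb E_\pi e^{-\alpha\cdot\Delta x}\ge\pi_\beta\big(1-e^{-\beta\cdot\Delta x}\big)\ge cH\phi .$$
On the other hand, $\Delta L\le CH(\phi+H^\nu L)$. For large $k$, the ratio $L/\phi$ therefore decreases whenever it exceeds a fixed constant, and it at most doubles in any stage. So it is bounded.

Since $H=e^{-\phi}$, every positive power of $H$ is now negligible against every power of $1/L$.

**Step 3: the margin $m$ converges.** Let $G=\sum_iW(x_i)g_i^2$ and $D=G/L-m^2$. By (14), (16) and Taylor's formula,
$$\Delta L=4H(\phi+O(1)),\qquad \Delta\phi=4H(G+o(1)),\qquad \Delta m=4H\big(D+O(1/L)\big). \tag{19}$$
The first relation and Step 2 give $\Delta\log L\asymp H$ and $-\Delta(1/L)\asymp H/L$. Summing over the stages,
$$\sum_k H_k=\infty,\qquad \sum_k H_k/L_k<\infty.$$
By Cauchy–Schwarz, $G\ge(g\cdot x)^2/L-C$, so $D\ge-C/L$. Since $m$ is bounded, (19) shows that $m$ converges to some $m_\infty$ and that $\sum_k H_k|D_k|<\infty$.

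**Step 4: $D\to0$.** Regard $G$ as a function of $x$. Its first and second derivatives are $O(L)$. With $\eta_i=W(x_i)g_i$, Taylor's formula gives
$$\Delta G=4H\Big(\sum_iW'(x_i)W(x_i)g_i^3+2\,\eta^\top\nabla^2\phi\,\eta+o(1)\Big)\le CHL,$$
where the inequality uses the concavity of $\phi$. Since $L$ increases and $|\Delta m|\le CH$, we get $\Delta D\le CH$.

Suppose that $D_k\ge\epsilon>0$ for arbitrarily large $k$. Then $D_j\ge\epsilon/2$ for all $j<k$ with $\sum_{j\le l<k}H_l\le\epsilon/(2C)$. Since $H\to0$ and $\sum H=\infty$, these blocks of indices move to infinity, and each contributes at least $c\epsilon^2$ to $\sum H|D|$. This contradicts Step 3. Together with $D\ge-C/L$, it proves $D\to0$.

**Step 5: $m_\infty=1/\tau$.** Let $w$ be an optimal cover. Then $w\cdot g=\mathbb E_\pi[w\cdot\alpha]\ge1$. Put
$$\Psi(z)=\int_1^z\frac{ds}{W(s)},\qquad \Lambda_k=4\sum_{k_0\le j<k}H_j,$$
for a fixed large $k_0$. On $[c,\infty)$ we have $\Psi(z)=\log z+O(1)$. By (16), $\Delta\Psi(x_i)=4H(g_i+o(1))$. Hence
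$$\tau\log L+C\ \ge\ \sum_iw_i\Psi(x_i)\ \ge\ (1-o(1))\Lambda_k .$$
By (19), $\log L=(m_\infty+o(1))\Lambda_k$. So $m_\infty\ge1/\tau$, and (17) gives equality.

**Step 6: the rate.** Steps 4 and 5 give $G\sim m^2L\sim\phi/\tau$. For $n_k=1/H_k$, (19) yields
$$\Delta n=n\,(e^{\Delta\phi}-1)\sim\frac4\tau\log n .$$
Thus $\Delta(n/\log n)\to4/\tau$, and $n_k\sim(4/\tau)k\log k$. By (18), this is the stated rate. It also gives
$$\phi\sim\log k,\qquad L\sim\tau\log k,\qquad \Lambda_k=O(\log\log k). \tag{20}$$

By (14) and (20), the vector $x/\log k$ is bounded and all its limit points are optimal covers. Finally, (9) gives $-2\int_0^TA_{t,ii}\,dt=-2\log M_i-T=x_i+O(1)$. ∎

## C. Transport Cost and Variational Gap

### C.1 Proof of Theorem 3

In one coordinate, $A_{t,ii}=(\dot v+v-1)/(2v)$. Its cost is therefore
$$\frac12\int_0^TA_{t,ii}^2\,v\,dt=\frac\theta8+\frac12\int_0^T\dot\sigma^2dt+\frac18\int_0^T(v-2)\,dt+\frac14\big[v-\log v\big]_0^T . \tag{21}$$
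By (20), the first terms sum over the coordinates to $(\tau/8+o(1))\log k$. We show that the remaining terms are $O((\log\log k)^2)$. Subscripts now denote stages.

**The variance is almost decreasing.** Let $j\le k$. At an interior maximum of $\sigma_k/\sigma_j$ we have $\ddot\sigma_k/\sigma_k\le\ddot\sigma_j/\sigma_j$. Since $V_k\ge V_j$, equation (10) forces $\sigma_k\le\sigma_j$ there. The ratio equals $1$ at $t=0$ and is bounded at $t=T$. Hence
$$v_k\le Cv_j\quad\text{on }[0,T],\qquad\text{for all }j\le k. \tag{22}$$
In particular, the last two terms of (21) are bounded.

**One stage changes the variance almost uniformly.** Let $\lambda=v^+/v$, and let a prime denote $d/d\vartheta=v\,d/dt$. By (6),
$$\lambda'=1-\lambda+2N\lambda\,v/\tilde v,\qquad\lambda(0)=1 .$$
By (9) and (18), $2N=c_1+c_2e^{\vartheta-\theta}$, where $c_1,c_2=O(H)$ do not depend on $t$. Hence $\lambda=1+O(H)$. By Lemma 5, the equation becomes $\lambda'=1-\lambda+2N+O(H^{3/2})$. Solving it and substituting back gives
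$$\lambda'=c_1e^{-\vartheta}+c_2e^{-\theta}\cosh\vartheta+O(H^{3/2}).$$
Therefore $\int_0^\theta(\lambda')^2d\vartheta\le CH^2(1+H\theta)\le CH^2$.

**Summation over the stages.** Differentiating $v_k=v_{k_0}\prod_{k_0\le j<k}\lambda_j$ gives
$$\dot\sigma_k=\frac{\sigma_k}{\sigma_{k_0}}\dot\sigma_{k_0}+\sum_{k_0\le j<k}\frac{\sigma_k\lambda_j'}{2\lambda_jv_j}.$$
By (22), the $j$-th summand has squared $L^2(dt)$ norm at most $C\int(\lambda_j')^2d\vartheta_j\le CH_j^2$. The triangle inequality and (20) give $\int_0^T\dot\sigma_k^2\,dt=O((\log\log k)^2)$. ∎

### C.2 Proof of Theorem 4

**Lower bounds.** Consider any sequence of paths with $J(A)\le\varepsilon\to0$. Then $X_T$ converges in law to $\gamma$.

First, $M$ and $\Sigma$ are bounded. Otherwise there are unit vectors $y$ with $s=|M^\top y|+|\Sigma^{1/2}y|\to\infty$ along a subsequence. Then $y\cdot X_T/s\to0$ in probability. Along a further subsequence it also converges in law to $y'\cdot X_0+s'Z_1$ with $|y'|+s'=1$. This contradicts A1.

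So every moment of $X_T$ is bounded. For a polynomial $P$, Cauchy–Schwarz and the bound of the squared Hellinger distance by KL give
$$|\mathbb E_{p^A}P-\mathbb E_\gamma P|\le\sqrt{J}\,\big(2\mathbb E_{p^A}P^2+2\mathbb E_\gamma P^2\big)^{1/2}=O(\sqrt\varepsilon).$$
Thus each cumulant of $X_T$ is within $O(\sqrt\varepsilon)$ of the corresponding cumulant of $\gamma$.

In the diagonal class, write $M=\mathrm{diag}(e^{-z_i/2})$, so that $z_i\ge-C$. For $\alpha\in\mathcal K$,
$$\kappa_\alpha(X_T)=e^{-\alpha\cdot z/2}\kappa_\alpha(X_0)=O(\sqrt\varepsilon).$$
Hence every finite limit point of $z/\log(1/\varepsilon)$ is a cover.

In the full class, put $\tilde X=\mathrm{Cov}(X_0)^{-1/2}X_0$ and take a singular value decomposition $M\,\mathrm{Cov}(X_0)^{1/2}=O'\,\mathrm{diag}(e^{-z_i/2})\,O$. For $|\alpha|\ne2$,
$$\kappa_\alpha(O'^\top X_T)=e^{-\alpha\cdot z/2}\kappa_\alpha(O\tilde X)=O(\sqrt\varepsilon).$$
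Pass to a subsequence on which $O\to O_\infty$. If $\kappa_\alpha(O_\infty\tilde X)\ne0$, then $\kappa_\alpha(O\tilde X)$ stays away from zero. The mixed second cumulants of $O_\infty\tilde X$ vanish. So every finite limit point of $z/\log(1/\varepsilon)$ is a cover for $O_\infty\tilde X$.

Let $\tau_*$ be $\tau$ or $\tau^\circ$, according to the class. Since $\sum_iz_i=-2\log\det M+O(1)$, we have shown
$$-\log\det M\ge(\tau_*/2-o(1))\log(1/\varepsilon). \tag{23}$$

It remains to convert (23) into a cost. Let $\Gamma_t=\mathbb E X_tX_t^\top$, so that $\Gamma_T\to I$. Liouville's formula and the identity $\frac d{dt}\log\det\Gamma=2\operatorname{tr}F+\operatorname{tr}\Gamma^{-1}$ give
$$\int_0^T\operatorname{tr}A\,dt=\log\det M+\frac{dT}2,\qquad\int_0^T\operatorname{tr}\Gamma^{-1}dt=-2\log\det M+O(1). \tag{24}$$
Expanding $\|A\Gamma^{1/2}+\frac12\Gamma^{-1/2}\|_F^2\ge0$ gives
$$\tfrac12\operatorname{tr}(A\Gamma A^\top)\ge-\tfrac12\operatorname{tr}A-\tfrac18\operatorname{tr}\Gamma^{-1}.$$
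Integrating, we get $\mathcal C(A)\ge-\frac14\log\det M-C$. With (23), this proves both lower bounds.

**Upper bounds.** In the diagonal class, stop the solver at the first $k$ with $J(A^{(k)})\le\varepsilon$. By Theorem 2, $\log k\sim\log(1/\varepsilon)$. Theorem 3 then gives the bound.

In the full class, fix an orthogonal matrix $O$. Changing the sign of a row does not affect $\tau(O\tilde X)$, so we may assume that $M_1=O\,\mathrm{Cov}(X_0)^{-1/2}$ has positive determinant. On $[0,T/2]$, choose two smooth paths:

- a positive definite path $S_t$ from $M_1M_1^\top$ to $I$, with $\int_0^{T/2}S_t\,dt=I$;
- a path $O_t$ in $SO(d)$ from $S_0^{-1/2}M_1$ to $I$.

Put $\Upsilon_t=S_t^{1/2}O_t$ and $F_t=-\Upsilon_t^{-1}\dot\Upsilon_t$. By (2) on this interval, $X_{T/2}=O\tilde X+Z$ with $Z\sim\gamma$ independent. The cost so far does not depend on $\varepsilon$.

The law of $X_{T/2}$ satisfies A1 and has covering number $\tau(O\tilde X)$. Apply the diagonal upper bound on $[T/2,T]$, and then take the infimum over $O$.

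The final assertion of the theorem follows by combining the diagonal formula with Theorems 2 and 3. ∎

### C.3 Proof of Corollary 1

Since $\mathrm{KL}(\mathbb P^\star\|\mathbb P^0)<\infty$, the bridge has drift $-X_t/2+\mathsf u_t$ with $\mathbb E^\star\int_0^T|\mathsf u_t|^2dt<\infty$. Hence $\mathbb E^\star X_tX_t^\top$ is continuous in $t$. It is positive definite at $t=0$ by A1, and at $t>0$ because $X_t$ has a density. So it is at least $cI$ on $[0,T]$.

By Girsanov's theorem and Cauchy–Schwarz,
$$\mathrm{KL}(\mathbb P^\star\|\mathbb P^A)=\frac12\int_0^T\mathbb E^\star|A_tX_t-\mathsf u_t|^2dt\ \ge\ c\int_0^T\|A_t\|_F^2\,dt-C\ \ge\ c\Big(\int_0^T\operatorname{tr}A_t\,dt\Big)^2-C .$$
Equations (23) and (24) give the first statement. The second follows from Theorem 2. ∎
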